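\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\Vert #1\Vert_L}
\newcommand{\A}{\mathbb{A}}
\newcommand{\CV}{\mathcal{C}(V)}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Laws of Large Numbers for Lipschitz Statistics of L-Weakly Dependent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the law of large numbers for L-weakly dependent variables extends from sums to all statistics that are Lipschitz in each observation. For variables in $[0,1]$ whose Cox-Grimmett coefficients are bounded by a nonincreasing sequence $V(k)$, we prove that the weak law holds for all such sequences, stationary or not, and all such statistics if and only if $\sum_k k^{-2}\log^+(1/V(k))=\infty$. The same condition is necessary and sufficient for the stationary sequences of this class to have a common convergence rate. It also implies that a stationary sequence is a function of an i.i.d.\ sequence and, if integrable, obeys the strong law for Lipschitz statistics. Geometric decay gives the rate $n^{-1/2+\delta}$ for sums of bounded stationary variables, but we show that for Lipschitz statistics no negative power of $n$ is a rate for all geometric decays. The rate $n^{-1/2+\delta}$ is recovered for bounded variables when $\log(1/V(k))/(k\log k)\to\infty$.
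\end{abstract}

\section{Introduction}
Weak dependence in the sense of Doukhan and Louhichi~\cite{DL99} is expressed by bounds on covariances of Lipschitz functions of separate groups of variables; see Dedecker et al.~\cite{Ded07} for a general account. Arab and Oliveira~\cite{AO17} studied a version called L-weak dependence, in which the two groups need only be disjoint and may be interlaced. For stationary sequences with summable covariances it covers positive and negative association, as well as the quasi-association of Bulinski and Suquet~\cite{BS01}. For bounded stationary variables with geometrically decreasing coefficients, they give a strong law with a rate arbitrarily close to $n^{-1/2}$.

This result, like the exponential inequality of Kallabis and Neumann~\cite{KN06}, is about sums. Many statistics are not sums, but are Lipschitz in each observation. For independent variables, McDiarmid's inequality~\cite{McD89} treats all of them at once. Its extensions by Marton~\cite{Mar96}, Rio~\cite{Rio00}, or Kontorovich and Ramanan~\cite{KR08} assume control of conditional distributions. So do the inequalities for negatively dependent variables of Pemantle and Peres~\cite{PP14} and Garbe and Vondr\'ak~\cite{GV18}. A covariance bound for disjoint groups says nothing directly about a function of the whole sample, and we know of no earlier law of large numbers for general Lipschitz statistics under L-weak dependence.

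In this paper we determine exactly how fast the dependence must decay for such a law to hold. Consider variables in $[0,1]$ whose Cox-Grimmett coefficients, the tail sums of the dependence coefficients, are bounded by a nonincreasing sequence $V$. We prove that the weak law holds for every such sequence and all Lipschitz statistics if and only if
\begin{equation}\label{cond}
\sum_{k=1}^\infty\frac{1}{k^2}\log^+\frac{1}{V(k)}=\infty.
\end{equation}
Thus the decay $\exp(-k/\log k)$ is sufficient, while $\exp(-k/(\log k)^{\beta})$ with $\beta>1$ is not. For sums, in contrast, the weak law needs no decay rate at all. Condition (\ref{cond}) has the form of the logarithmic integral of quasi-analyticity theory. It is also necessary and sufficient for the stationary sequences of the class to have a common convergence rate. Moreover, it forces a stationary sequence to be a function of an i.i.d.\ sequence. The analogous question for strong mixing is Question~4 in Bradley~\cite{Bra05}.

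The rates also differ from those for sums. Under the assumptions of \cite{AO17} recalled above, we prove the strong law for Lipschitz statistics with rate $\exp(-c\sqrt{\log n})$. Yet for each $\delta>0$ some sequence satisfying those assumptions violates the rate $n^{-\delta}$. We leave two questions open. Our upper and lower bounds on the rates do not match. Also, when (\ref{cond}) fails, our counterexample to the weak law is identically distributed but not stationary: for stationary sequences we exclude every prescribed rate, but not convergence itself.

For sufficiency, we remove middle intervals as in the construction of a Cantor set, and show that the removed intervals carry almost independent variables. Condition (\ref{cond}) says that what remains is negligible. Merlev\`ede, Peligrad and Rio~\cite{MPR09} used Cantor sets for sums of mixing variables, with the roles of the set and its gaps reversed. A related argument for quantum codes is due to Flammia et al.~\cite{FHKK17}. For necessity, we construct nested linear codes and plant noisy codewords in an independent background. As in secret sharing with codes~\cite{MS81}, two disjoint groups of variables can never both detect the same planted word. The Fourier estimates are in the spirit of the analysis of quotients by codes in Khot and Naor~\cite{KhN06}.

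Section~2 sets up the notation and the decomposition into blocks. Section~3 contains the basic inequalities, and Section~4 the laws of large numbers. The counterexamples are built in Section~5, which ends with the characterization, Theorem~\ref{main}.

\section{Definitions and framework}
We write $X_I=(X_i,\,i\in I)$. As in the computations of \cite{AO17}, vectors are measured by $\Abs{x}=\sum_i\Abs{x_i}$, and $\norm{f}$ is the corresponding Lipschitz constant. A real function on a subset of $\mathbb{R}^n$ extends to the whole space with the same constant, so it is enough to define it on the possible values of the variables.

\begin{definition}
A sequence $X_n$, $n\geq1$, is L-weakly dependent, with nonnegative summable coefficients $\gamma_k$, if for all disjoint finite sets $I,J$ and all bounded Lipschitz functions $f,g$,
$$
\Abs{\Cov(f(X_I),g(X_J))}\leq\norm{f}\norm{g}\sum_{i\in I}\sum_{j\in J}\gamma_{\Abs{i-j}}.
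$$
Its Cox-Grimmett coefficients are $v(k)=\sum_{j\geq k}\gamma_j$.
\end{definition}

\begin{definition}
A Lipschitz statistic is a variable $T_n=f_n(X_1,\ldots,X_n)$ with $\norm{f_n}\leq1$. No relation is assumed between the functions $f_n$ for different $n$.
\end{definition}

\begin{example}
The partial sum is a Lipschitz statistic. So are the least absolute deviation $\inf_{y\in\mathcal{M}}\sum_i\Abs{X_i-y_i}$ from any nonempty model $\mathcal{M}\subset\mathbb{R}^n$, and any finite supremum of sums $\sum_i g_i(X_i)$ with $\norm{g_i}\leq1$.
\end{example}

Throughout, $V$ is a positive nonincreasing sequence. We denote by $\CV$ the class of L-weakly dependent sequences with values in $[0,1]$ and $v(k)\leq V(k)$ for every $k\geq1$. Stationarity is assumed only where stated, and is meant in the strict sense. Put
$$
\phi(k)=\log^+\frac{1}{V(k)},\qquad \Lambda(n)=\sum_{k=1}^n\frac{\phi(k)}{k^2}.
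$$
Then $\phi$ is nondecreasing and (\ref{cond}) reads $\Lambda(n)\to\infty$. It implies $V(k)\to0$.

We now describe the blocks. Given integers $q\geq2$ and $1\leq m\leq L$, define
$$
s(k)=\min\left(k,\left\lfloor\frac{\phi(k)}{8\log q}\right\rfloor\right),\qquad
\ell_0=m,\qquad \ell_{g+1}=2\ell_g+s(\ell_g).
$$
Let $G\geq1$ be the least integer with $\ell_{G-1}\geq L$. Since $\ell_{g+1}\leq3\ell_g$, we have $\ell_G\leq9L$. An interval of $\ell_{g+1}$ integers consists of a middle \emph{piece} of length $s(\ell_g)$ and two intervals of length $\ell_g$. Start from disjoint intervals of length $\ell_G$ and remove middle pieces repeatedly, until only intervals of length $m$ are left. Their union is the \emph{remainder}.

List the nonempty pieces by decreasing $g$. A piece removed from an interval of length $\ell_{g+1}$ is at distance greater than $\ell_g$ from the complement of that interval, and hence from all the pieces that precede it.

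\section{Inequalities for bounded variables}
We first bound the size of the remainder.

\begin{lemma}\label{cantor}
The proportion of an interval of length $\ell_G$ left in the remainder is at most
$$
R=\exp\left(-\frac16\sum_{m<k\leq L}\frac{s(k)}{k^2}\right).
$$
If (\ref{cond}) holds, then $R\to0$ as $L\to\infty$, for fixed $q$ and $m$.
\end{lemma}
\begin{proof}
As $\log(1+x/2)\geq x/3$ on $[0,1]$, the proportion is
$$
\frac{2^G\ell_0}{\ell_G}=\prod_{g<G}\left(1+\frac{s(\ell_g)}{2\ell_g}\right)^{-1}
\leq\exp\left(-\frac13\sum_{g<G}\frac{s(\ell_g)}{\ell_g}\right).
$$
The first claim follows because $s$ is nondecreasing, so that
$$
\sum_{\ell_{g-1}<k\leq\ell_g}\frac{s(k)}{k^2}\leq s(\ell_g)\left(\frac1{\ell_{g-1}}-\frac1{\ell_g}\right)\leq\frac{2s(\ell_g)}{\ell_g}.
$$
For the second, note that $s(k)=k$ implies $\sum_{j\geq k}s(j)/j^2\geq1$. If this happens infinitely often, the series $\sum s(k)/k^2$ diverges. Otherwise $s(k)\geq\phi(k)/(8\log q)-1$ for large $k$, and the series diverges by (\ref{cond}).
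\end{proof}

To pass from covariances to a coupling, we round the variables at random. Let $\omega_i$ be i.i.d.\ uniform on $[0,1)$ and independent of the sequence, and put
$$
Q_i=\frac{\lfloor(q-1)X_i+\omega_i\rfloor}{q-1}.
$$
Then $Q_i$ takes at most $q$ values, all in $[0,1]$, and $\Abs{Q_i-X_i}\leq2/q$.

\begin{lemma}\label{couple}
Consider a sequence in $\CV$ and disjoint finite sets $S_0,\ldots,S_N$, of which only $S_0$ may be empty. Assume that $S_u$ is at distance at least $d_u$ from $S_0\cup\cdots\cup S_{u-1}$. On a suitable probability space there are vectors $Q^*_{S_u}$, distributed as $Q_{S_u}$, such that $Q_{S_0},Q^*_{S_1},\ldots,Q^*_{S_N}$ are independent and
$$
\prob{Q^*_{S_u}\neq Q_{S_u}}\leq q^{4\Abs{S_u}}V(d_u),\qquad u=1,\ldots,N.
$$
\end{lemma}
\begin{proof}
Write $S=S_u$ and $I=S_0\cup\cdots\cup S_{u-1}$. In each variable, the function $x\mapsto\prob{Q_I\in A\mid X_I=x}$ interpolates linearly between numbers in $[0,1]$ on a grid of mesh $1/(q-1)$. Its Lipschitz constant is therefore at most $q$, and the same holds with $S$ in place of $I$. As $Q_I$ and $Q_S$ are independent given the original sequence,
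$$
\Abs{\Cov(\mathbb{I}_{\{Q_I\in A\}},\mathbb{I}_{\{Q_S=y\}})}\leq2q^2\Abs{S}V(d_u).
$$
The expected total variation distance between the law of $Q_S$ given $Q_I$ and its unconditional law equals
$$
\sum_y\sum_x\big(\prob{Q_I=x,Q_S=y}-\prob{Q_I=x}\prob{Q_S=y}\big)^+.
$$
Each inner sum is a covariance of the above form. So the total is at most $2\Abs{S}q^{\Abs{S}+2}V(d_u)\leq q^{4\Abs{S}}V(d_u)$.

We finish as in Berbee~\cite{Ber79}. Generate $Q_{S_0},Q_{S_1},\ldots$ successively. At step $u\geq1$, draw $(Q_{S_u},Q^*_{S_u})$ from a maximal coupling of the conditional and the unconditional law. The law of $Q^*_{S_u}$ given all earlier draws is then fixed, which gives the independence. Finally, draw the remaining original variables from their conditional law given $Q_{S_0},\ldots,Q_{S_N}$.
\end{proof}

Together, the two lemmas give a substitute for McDiarmid's inequality.

\begin{theorem}\label{ineq}
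Let $T_n$ be a Lipschitz statistic of a sequence in $\CV$. For integers $q\geq2$ and $1\leq m\leq L$, put $\Delta=2/q+R+9L/n+V(m)^{1/2}$. Then
\begin{equation}\label{mean}
\E\Abs{T_n-\E T_n}\leq2n\Delta+3\sqrt{Ln},
\end{equation}
and, for every $x>0$,
\begin{equation}\label{tail}
\prob{\Abs{T_n-\E T_n}>2n\Delta+x}\leq nV(m)^{1/2}+2\exp\left(-\frac{2x^2}{9Ln}\right).
\end{equation}
\end{theorem}
\begin{proof}
Cover $\{1,\ldots,n\}$, except for fewer than $9L$ indices, by disjoint intervals of length $\ell_G$. Apply Lemma~\ref{couple} to their pieces $S_u$, with $S_0=\emptyset$. For a piece removed from an interval of length $\ell_{g+1}$, the coupling fails with probability at most
\begin{equation}\label{fail}
q^{4s(\ell_g)}V(\ell_g)\leq V(\ell_g)^{1/2}\leq V(m)^{1/2}.
\end{equation}
Let $W$ be the total length of the pieces where it fails. This is an integer, so $\prob{W\neq0}\leq\E W\leq nV(m)^{1/2}$.

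Define $X_i^*=Q_i^*$ on the pieces and $X_i^*=0$ elsewhere, and let $T_n^*=f_n(X_1^*,\ldots,X_n^*)$. By Lemma~\ref{cantor},
$$
\Abs{T_n-T_n^*}\leq2n/q+nR+9L+W.
$$
Hence $\E\Abs{T_n-T_n^*}\leq n\Delta$, and $\Abs{T_n-T_n^*}\leq n\Delta$ when $W=0$.

Now $T_n^*$ is a function of the independent vectors $Q^*_{S_u}$, and changing one of them changes it by at most $\Abs{S_u}$. Since $\sum_u\Abs{S_u}^2\leq9Ln$, we have $\Var(T_n^*)\leq9Ln$. Moreover, McDiarmid's inequality~\cite{McD89} gives $\prob{\Abs{T_n^*-\E T_n^*}>x}\leq2e^{-2x^2/(9Ln)}$. Both claims follow.
\end{proof}

\section{Laws of large numbers and convergence rates}
We treat bounded variables first, without any stationarity, and then remove the boundedness.

\subsection{Bounded variables}
\begin{theorem}\label{weak}
If (\ref{cond}) holds, then $\frac1n\E\Abs{T_n-\E T_n}\to0$, uniformly over the sequences in $\CV$ and their Lipschitz statistics.
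\end{theorem}
\begin{proof}
Divide (\ref{mean}) by $n$. Let first $n\to\infty$, then $L\to\infty$ using Lemma~\ref{cantor}, and finally $q,m\to\infty$.
\end{proof}

\begin{theorem}\label{strong}
Assume that $\phi(k)\geq\lambda k/(\log k)^\beta$ for large $k$, where $\lambda>0$ and $0\leq\beta\leq1$. There is $c>0$ such that, for any Lipschitz statistics of a sequence in $\CV$, almost surely
$$
\frac{T_n-\E T_n}{n}=
\begin{cases}
O\big(\exp(-c(\log n)^{(1-\beta)/2})\big), & \beta<1,\\
O\big(\exp(-c\sqrt{\log\log n})\big), & \beta=1.
\end{cases}
$$
\end{theorem}
\begin{proof}
In Theorem~\ref{ineq} choose
$$
m=\lceil(\log n)^2\rceil,\quad L=\lfloor\sqrt n\rfloor,\quad q=\lceil e^{\sqrt{A_n}}\rceil,\quad
\mbox{where } A_n=\sum_{m<k\leq L}\frac1{k(\log k)^\beta}.
$$
The order of $A_n$ is $(\log n)^{1-\beta}$ if $\beta<1$, and $\log\log n$ if $\beta=1$. For large $n$ and $k>m$, we have $s(k)\geq\lambda k/(8(\log k)^\beta\log q)-1$. Therefore $R\leq\exp(1-\lambda A_n/(48\log q))$, and $\Delta=O(e^{-c'\sqrt{A_n}})$ for some $c'>0$. With $x=n^{4/5}$, the right side of (\ref{tail}) is summable in $n$. The Borel-Cantelli lemma concludes the proof.
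\end{proof}

A decay somewhat faster than geometric restores the almost optimal rate known for sums.

\begin{theorem}\label{fast}
Assume that $\phi(k)/(k\log k)\to\infty$. For any Lipschitz statistics of a sequence in $\CV$ and any $\delta>0$, we have $\frac1n(T_n-\E T_n)=O(n^{-1/2+\delta})$ almost surely.
\end{theorem}
\begin{proof}
Fix $p\geq2$ with $p\delta>2$. Let $M(n)\leq n$ be the supremum of $\Vert f(X_B)-\E f(X_B)\Vert_p$ over intervals $B$ of length $n$ and $\norm{f}\leq1$. By Markov's inequality and the Borel-Cantelli lemma, it suffices to prove that
\begin{equation}\label{ind}
M(n)\leq Kn^{(1+\delta)/2}
\end{equation}
for some constant $K$.

Fix an integer $A\geq2$ and let $n$ be large. Cut $B$ into at most $2A$ intervals of length at most $n/A$. From each interval of length $\ell>n^{1/4}$ remove a middle piece, leaving two intervals of length $d=\lceil\ell/8\rceil$, and repeat. The number $g$ of generations satisfies $8^{g-1}\leq2n^{3/4}$. So $2^g\leq3n^{1/4}$, and at most $6A\sqrt n$ indices remain.

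Apply Lemma~\ref{couple} to these pieces, generation by generation, with $q=n$. A piece has at most $8d$ elements, and $d\geq n^{1/4}/8$. By the assumption on $\phi$, its coupling fails with probability at most $n^{32d}V(d)\leq n^{-p-1}$ for large $n$. For each piece $S$, independently draw $X_S^*$ from the conditional law of $X_S$ given that $Q_S$ takes the value $Q_S^*$. Put $X_i^*=0$ outside the pieces. The $X_S^*$ are independent and distributed as the $X_S$. Moreover, $\Abs{X_B-X_B^*}\leq4+6A\sqrt n$ except with probability $n^{-p}$, so
$$
\Vert f(X_B)-f(X_B^*)\Vert_p\leq5+6A\sqrt n\leq11A\sqrt n.
$$

Reveal the vectors $X_S^*$ one at a time. Given the earlier ones, the martingale difference of $f(X_B^*)$ is a centered Lipschitz statistic of $X_S^*$. Its $L^p$ norm is thus at most $M(\Abs{S})$. The inequalities of Burkholder and Minkowski give, for $n\geq n_0$,
$$
\Vert f(X_B)-\E f(X_B)\Vert_p\leq\Big(C_p\sum_SM(\Abs{S})^2\Big)^{1/2}+22A\sqrt n,
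$$
where $C_p$ depends only on $p$. Choose $A$ with $C_pA^{-\delta}\leq1/4$, and take $K=\max(n_0,44A)$. Then (\ref{ind}) holds for $n<n_0$. If it holds below $n$, the sum over $S$ is at most $K^2n(n/A)^\delta$, and so it holds for $n$.
\end{proof}

\subsection{General random variables}
\begin{theorem}
Consider a uniformly integrable L-weakly dependent sequence with $v\leq V$, where $V$ satisfies (\ref{cond}). Then $\frac1n\E\Abs{T_n-\E T_n}\to0$ for any Lipschitz statistics.
\end{theorem}
\begin{proof}
For $c\geq1$, let $X_i'=\max(\min(X_i,c),-c)$. The sequence $(X_i'+c)/(2c)$ belongs to $\CV$, so Theorem~\ref{weak} gives the result for $T_n'=f_n(X_1',\ldots,X_n')$. It remains to note that $\frac1n\E\Abs{T_n-T_n'}\leq\sup_i\E(\Abs{X_i}-c)^+$, which tends to $0$ as $c\to\infty$.
\end{proof}

For stationary sequences, (\ref{cond}) gives a representation and the strong law. We may index such a sequence by $\mathbb{Z}$, and we call it Bernoulli if its shift is isomorphic to that of an i.i.d.\ sequence. We use the following facts from Ornstein~\cite{Orn74}; see also Shields~\cite{Shi96}. Here $\bar d_\ell$ is the least expected proportion of disagreements in a coupling of two laws on words of length $\ell$.
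\begin{itemize}
\item[(a)] A finite valued stationary sequence $Y$ is Bernoulli if, for every $\varepsilon>0$, there is $\ell$ such that for all $N$,
$$
\E\,\bar d_\ell\big(\mathcal{L}(Y_1,\ldots,Y_\ell\mid Y_{-N},\ldots,Y_0),\mathcal{L}(Y_1,\ldots,Y_\ell)\big)<\varepsilon.
$$
\item[(b)] Factors of Bernoulli sequences are Bernoulli. So are $\bar d$-limits of Bernoulli sequences on a fixed finite alphabet.
\item[(c)] A system generated by an increasing sequence of Bernoulli factors is Bernoulli, possibly with infinite entropy.
\end{itemize}

\begin{theorem}\label{stat}
Consider a stationary L-weakly dependent sequence with $v\leq V$, where $V$ satisfies (\ref{cond}). Then it is Bernoulli. In particular, it can be represented as $X_n=\Psi(\xi_{n+j},\,j\in\mathbb{Z})$, with $\Psi$ measurable and the $\xi_j$ i.i.d. If also $\E\Abs{X_1}<\infty$, then $\frac1n(T_n-\E T_n)\to0$ almost surely for any Lipschitz statistics.
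\end{theorem}
\begin{proof}
For the first claim, apply the injective contraction $x\mapsto\frac12+\frac1\pi\arctan x$, so that the sequence belongs to $\CV$. Fix $q$. Apply Lemma~\ref{couple} with $S_0=\{-N,\ldots,0\}$ to the pieces of $\{1,\ldots,\ell_G\}$, and fill the remainder with zeros. By (\ref{fail}), this gives a word that is independent of $Q_{S_0}$ and differs from $(Q_1,\ldots,Q_{\ell_G})$ in an expected proportion at most $R+V(m)^{1/2}$ of the places.

By the triangle inequality, the expectation in (a), for the sequence $Q$ and $\ell=\ell_G$, is at most $2(R+V(m)^{1/2})$. This is arbitrarily small by Lemma~\ref{cantor}, so $Q$ is Bernoulli.

Let $\psi$ be a step function with finitely many jumps, none at an atom of $X_1$. Then $\prob{\psi(Q_1)\neq\psi(X_1)}\to0$ as $q\to\infty$, so the sequence $\psi(X_n)$ is Bernoulli by (b). Taking finer and finer step functions, (c) proves the first claim.

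For the second, return to the original variables and fix $\varepsilon>0$. Choose a bounded function $X_0'$ of finitely many $\xi_j$ with $\E\Abs{X_0-X_0'}<\varepsilon$. Let $X_n'$ be its shifts and $T_n'=f_n(X_1',\ldots,X_n')$. McDiarmid's inequality and the Borel-Cantelli lemma give $\frac1n(T_n'-\E T_n')\to0$ almost surely. By the ergodic theorem, $\limsup\frac1n\Abs{T_n-T_n'}\leq\varepsilon$ almost surely. As $\Abs{\E T_n-\E T_n'}\leq n\varepsilon$, the result follows.
\end{proof}

\section{Necessity of the condition}
In this section $V$ is arbitrary. All the sequences we construct will have the coefficients $\gamma_k=2\kappa_k$, where
$$
\kappa_k=\sum_{j:\,2^j>k}4^{-(j+1)^2}V(2^j).
$$
These satisfy the required bound, since $\sum_{l\geq k}2\kappa_l\leq2V(k)\sum_{j\geq1}2^j4^{-(j+1)^2}\leq V(k)$.

Fix $n=2^\nu$ with $\nu\geq2$, and a multiple $b$ of $80$ such that
\begin{equation}\label{b}
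b\geq10^5(1+\Lambda(2n)).
\end{equation}
The alphabet is $\A=\mathbb{F}_2^b$. Subspaces, dimensions and scalar products are over $\mathbb{F}_2$. The weight of a word is its number of nonzero letters, and the Hamming distance also counts letters. For $j\geq0$ put
$$
a_j=160\left(\phi(2^{j+1})+(j+2)^2\right),\qquad d_j=1+\lfloor a_j/b\rfloor.
$$
As $\phi$ is nondecreasing, $2^{-j}\phi(2^{j+1})\leq4\sum_{2^{j+1}\leq k<2^{j+2}}\phi(k)/k^2$. Hence
\begin{equation}\label{budget}
\sum_{j=0}^{\nu-1}2^{-j}a_j\leq160\left(4\Lambda(2n)+22\right)\leq\frac b{20}.
\end{equation}
In particular, $d_0=1$. The first step is a nested version of the Gilbert-Varshamov construction.

\begin{lemma}\label{codes}
There are subspaces $H_j\subset\A^{2^j}$, $0\leq j\leq\nu$, with $H_0=\A$ and $H_j\subset H_{j-1}\times H_{j-1}$, such that:
\begin{itemize}
\item[(i)] for $j<\nu$, every nonzero word of $H_j$ has weight at least $d_j$;
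\item[(ii)] every nonzero word of $H_\nu$ has weight greater than $3n/4$;
\item[(iii)] $\dim H_\nu\geq bn/8$.
\end{itemize}
\end{lemma}
\begin{proof}
A set of fewer than $2^\rho$ nonzero vectors is avoided by some subspace of codimension at most $\rho$. Indeed, each of them lies in the kernel of a uniformly random linear map into $\mathbb{F}_2^\rho$ with probability $2^{-\rho}$.

Let $1\leq j<\nu$, assume that $H_0,\ldots,H_{j-1}$ are constructed, and put $t=d_j-1$. If $t=0$, take $H_j=H_{j-1}\times H_{j-1}$. Otherwise, we count the nonzero words of $H_{j-1}\times H_{j-1}$ of weight at most $t$.

For $1\leq i<j$, the restriction of such a word to a dyadic interval of length $2^i$ belongs to $H_i$. So its support meets at most $t/d_i$ of these intervals. As $d_i\geq160(i+2)^2/b$, the support meets at most $1+tb/160$ dyadic intervals of length at least $2$. It is determined by stating, from the top down, which halves of each of them it meets, with three possibilities each time. There are therefore at most $3^{1+tb/160}<2^{bt}$ supports, and fewer than $2^{2bt}$ words. Choose $H_j$ avoiding these words, with codimension at most $2bt\leq2a_j$ in $H_{j-1}\times H_{j-1}$.

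By (\ref{budget}), $H_{\nu-1}\times H_{\nu-1}$ has dimension at least $n(b-2\sum_{j<\nu}2^{-j}a_j)\geq9bn/10$. There are fewer than $2^{n+3bn/4}$ nonzero words of weight at most $3n/4$. A subspace $H_\nu$ avoiding them can be chosen with dimension at least $9bn/10-3bn/4-n\geq bn/8$.
\end{proof}

Next we need a noise with few values and small Fourier coefficients. Put $\theta=2^{-b/80}$, and draw $2^{b/20}$ independent uniform letters $z$. For $a\neq0$, Hoeffding's inequality shows that the average of $(-1)^{a\cdot z}$ exceeds $\theta$ in modulus with probability at most $2\exp(-2^{b/40}/2)<2^{-b}$. So there is a law on $\A$, supported on at most $2^{b/20}$ letters, whose nontrivial Fourier coefficients are all bounded by $\theta$ in modulus.

Let $\zeta=(\zeta_1,\ldots,\zeta_n)$ have i.i.d.\ letters with this law. Let $U$ be uniform on $H_\nu^\perp$ and independent of $\zeta$. Put $Y=U+\zeta$, and let $\Sigma$ be the set of possible values of $Y$.

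\begin{lemma}\label{block}
The word $Y$ has the following properties.
\begin{itemize}
\item[(i)] If $\Abs{J}\leq3n/4$, then $Y_J$ is uniform on $\A^J$.
\item[(ii)] A uniform word of $\A^n$ is within Hamming distance $n/20$ of $\Sigma$ with probability at most $2^{-n}$.
\item[(iii)] If $I,J$ are disjoint and $f,g$ are $1$-Lipschitz for the Hamming distance, then
$$
\Abs{\Cov(f(Y_I),g(Y_J))}\leq\sum_{i\in I}\sum_{i'\in J}\kappa_{\Abs{i-i'}}.
$$
\end{itemize}
\end{lemma}
\begin{proof}
Write $\chi_w(x)=(-1)^{w\cdot x}$. We have $\E\chi_w(U)=0$ unless $w\in H_\nu$. By Lemma~\ref{codes}(ii), $U_J$ is uniform when $\Abs{J}\leq3n/4$, and (i)~follows. By Lemma~\ref{codes}(iii), $\Abs{\Sigma}\leq2^{7bn/8+bn/20}$. A ball of radius $n/20$ has at most $2^{n+bn/20}$ points, so the probability in (ii) is at most $2^{n-bn/40}\leq2^{-n}$.

For (iii) we may assume, by symmetry, that $\Abs{J}\leq n/2$. The covariance equals $\Cov(\bar f(U),\bar g(U))$, where $\bar f(x)=\E f(x_I+\zeta_I)$ and $\bar g(x)=\E g(x_J+\zeta_J)$.

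Let $B\subset\{1,\ldots,n\}$ be a dyadic interval of length $2^j$, $1\leq j\leq\nu$. Let $P_B$ average a function over translations by the words that vanish outside $B$ and belong to $H_j^\perp$ on $B$. Thus $P_B\chi_w=\chi_w$ if $w_B\in H_j$, and $P_B\chi_w=0$ otherwise. As the codes are nested, these translations preserve $H_\nu^\perp$. So the $P_B$ are commuting orthogonal projections in the $L^2$ space of the law of $U$, and for the whole interval $P_B$ is the expectation.

Order the intervals by nondecreasing length, and put
$$
\Pi_B=(1-P_B)\prod_{B'\ \mathrm{before}\ B}P_{B'}.
$$
These projections are mutually orthogonal, and their sum is the centering operator. Therefore,
\begin{equation}\label{dec}
\Abs{\Cov(\bar f(U),\bar g(U))}\leq\sum_B\Vert\Pi_B\bar f\Vert_2\,\Vert\Pi_B\bar g\Vert_2.
\end{equation}
The Lipschitz property gives $\Vert\Pi_B\bar f\Vert_2\leq\Vert(1-P_B)\bar f\Vert_2\leq\Abs{I\cap B}$.

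For the other factor, expand $g=\sum_w\hat g(w)\chi_w$ over the words supported in $J$. Then $\bar g=\sum_w\hat g(w)\,\E\chi_w(\zeta)\,\chi_w$. These characters are orthonormal for the law of $U$, because $U_J$ is uniform. The operator $\Pi_B$ either keeps or annihilates each of them. If it keeps $\chi_w$, then $w_B\neq0$ and both halves of $w_B$ belong to $H_{j-1}$. Hence $w$ has weight at least $d_{j-1}$, and $\Abs{\E\chi_w(\zeta)}\leq\theta^{d_{j-1}}$. It follows that
$$
\Vert\Pi_B\bar g\Vert_2^2\leq\theta^{2d_{j-1}}\sum_{w:\,w_B\neq0}\hat g(w)^2\leq\theta^{2d_{j-1}}\Abs{J\cap B}^2,
$$
since the sum is the squared norm of $g$ minus its average over the letters in $J\cap B$. Finally,
$$
\theta^{d_{j-1}}\leq2^{-a_{j-1}/80}\leq4^{-(j+1)^2}V(2^j).
$$
A pair $i,i'$ lies in at most one dyadic interval of length $2^j$, and only if $2^j>\Abs{i-i'}$. Thus (\ref{dec}) gives (iii).
\end{proof}

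We now plant copies of $Y$ along $\mathbb{Z}$. We will use the following form of tensorization. If $F,F'$ are bounded functions of independent random elements $Z_1,Z_2,\ldots$, and $F_t,F_t'$ are their conditional expectations given $Z_1,\ldots,Z_t$, then
\begin{equation}\label{tensor}
\Cov(F,F')=\sum_t\E\,\Cov(F_t,F_t'\mid Z_1,\ldots,Z_{t-1}).
\end{equation}
As functions of $Z_t$, the averages $F_t,F_t'$ inherit the Lipschitz bounds of $F,F'$ and depend on no further coordinates. So the covariance bounds for the separate $Z_t$ add up.

\begin{lemma}\label{plant}
Let $N=2n$ and $h=4^{-b}$. There is a stationary L-weakly dependent sequence with coefficients $2\kappa_k$, whose terms are pairwise independent and uniform on $\{0,h,\ldots,1-h\}$, and a Lipschitz statistic $T_N$ of this sequence such that
\begin{equation}\label{dev}
\prob{\Abs{T_N-\E T_N}\geq hN/80}\geq2^{-7}.
\end{equation}
\end{lemma}
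\begin{proof}
Let $r=n/2$. Take i.i.d.\ indicators $\xi_t$, $t\in\mathbb{Z}$, with mean $1/r$, and put
$$
\eta_t=\xi_t\prod_{i=1}^{r-1}(1-\xi_{t-i}).
$$
Call $t$ active if $\eta_t=1$. Active points are at least $r$ apart, and sets of the $\eta_t$ at distance at least $r$ are independent. This is an instance of the measure of Shearer~\cite{She85}.

Take independent copies $Y^t$ of $Y$, independent of $\xi$. We fill two rows of letters $Z_i^1,Z_i^2$, $i\in\mathbb{Z}$. For each $t$, consider the window
$$
Z^{(t)}=(Z^1_{t+1},\ldots,Z^1_{t+r},Z^2_{t+r+1},\ldots,Z^2_{t+2r}).
$$
The windows at $t$ and $t'$ share an entry only if $\Abs{t-t'}<r$. So we may set $Z^{(t)}=Y^t$ for every active $t$, and fill all other entries with independent uniform letters. Let $X_i$ be the image of $(Z_i^1,Z_i^2)$ under a fixed bijection from $\A^2$ to $\{0,h,\ldots,1-h\}$. This sequence is stationary.

Let $I,J$ be disjoint, $F=f(X_I)$ and $F'=g(X_J)$, with $\norm{f},\norm{g}\leq1$. Changing one letter changes $F$ or $F'$ by at most $1$. Each index belongs to at most two intervals $(t,t+n]$ with $t$ active. Hence (\ref{tensor}) and Lemma~\ref{block}(iii) give
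$$
\Abs{\Cov(F,F'\mid\eta)}\leq2\sum_{i\in I}\sum_{j\in J}\kappa_{\Abs{i-j}}.
$$

Let $\tau(I)$ be the set of $t$ for which $I$ contains more than $3n/4$ points of $(t,t+n]$. If $t\notin\tau(I)$, the letters of $Y^t$ that would fall on $I$ are independent and uniform, by Lemma~\ref{block}(i), just like the background. So the law of $X_I$ given $\eta$ depends only on $\eta_{\tau(I)}$. In particular, any $3n/4$ terms of the sequence are independent and uniform.

Now let $t\in\tau(I)$ and $t'\in\tau(J)$. As $I$ and $J$ are disjoint, the union of $(t,t+n]$ and $(t',t'+n]$ has more than $3n/2$ points, so $\Abs{t-t'}>r$. Therefore $\E(F\mid\eta)$ and $\E(F'\mid\eta)$ are independent. This proves the L-weak dependence.

To construct the statistic, let $D$ be the least Hamming distance from $\Sigma$ to one of the windows $Z^{(t)}$, $0\leq t<r$. It is a function of $X_1,\ldots,X_N$. Changing one $X_i$ changes $D$ by at most $1$, so $T_N=hD$ is a Lipschitz statistic.

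If some $t\in[0,r)$ is active, then $D=0$. This has probability $(1-1/r)^{r-1}\geq1/e$. On the other hand, with probability at least $(1-1/r)^{3r}\geq2^{-6}$, no $t\in(-r,2r)$ is active. Given this event, each of the $r$ windows is uniform, so $D>n/20$ with probability at least $1-r2^{-n}\geq1/2$ by Lemma~\ref{block}(ii). Thus both $\{T_N=0\}$ and $\{T_N\geq hN/40\}$ have probability at least $2^{-7}$, and (\ref{dev}) follows.
\end{proof}

It remains to combine different values of $N$ in a single sequence.

\begin{theorem}\label{lower}
Let $C=3\cdot10^5$.
\begin{itemize}
\item[(i)] If (\ref{cond}) fails, there is a sequence in $\CV$ of identically distributed, pairwise independent, finite valued variables, with Lipschitz statistics for which $\frac1n(T_n-\E T_n)$ does not tend to $0$ in probability.
\item[(ii)] For any $V$ and any positive $\varepsilon_n$ with $\varepsilon_ne^{C\Lambda(n)}\to0$, there is a stationary sequence in $\CV$, with Lipschitz statistics for which $(T_n-\E T_n)/(n\varepsilon_n)$ is not bounded in probability.
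\end{itemize}
\end{theorem}
\begin{proof}
(i) As $\Lambda$ is bounded, a single $b$ satisfies (\ref{b}) for all $n$. Concatenate independent stretches of lengths $N=8,16,32,\ldots$, each taken from the corresponding sequence of Lemma~\ref{plant}. By (\ref{tensor}), the result has coefficients $2\kappa_k$. The stretch of length $N$ ends before time $2N$, and its statistic satisfies (\ref{dev}) with $h$ fixed.

(ii) For each $N$ take the least admissible $b$. The corresponding mesh satisfies $h^2\geq c\,e^{-C\Lambda(N)}$, for an absolute constant $c>0$. Put $c_1=1/2$. Given $c_l$, choose a power of two $N_l\geq8$, larger than the previous ones, whose mesh $h_l$ satisfies $c_lh_l^2\geq l\,\varepsilon_{N_l}$. Then set $c_{l+1}=c_lh_l/4$.

Let $X^{(l)}$ be independent sequences given by Lemma~\ref{plant} for these parameters, with statistics $T^{(l)}$, and define
$$
X_i=\sum_{l\geq1}c_lX_i^{(l)}.
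$$
This sequence is stationary and has values in $[0,1]$. By (\ref{tensor}) and $\sum c_l^2\leq1$, it has coefficients $2\kappa_k$.

If two such sums first differ in the term of index $l'\leq l$, their values differ by at least
$$
c_{l'}h_{l'}-\sum_{j>l'}c_j\geq\frac{c_{l'}h_{l'}}2\geq\frac{c_lh_l}2.
$$
So $X_i^{(l)}$ is a function of $X_i$ with Lipschitz constant at most $2/(c_lh_l)$. Consequently $T_{N_l}=c_lh_lT^{(l)}/2$ is a Lipschitz statistic of the sequence $X_i$. By (\ref{dev}), it deviates from its mean by at least $l\,\varepsilon_{N_l}N_l/160$ with probability at least $2^{-7}$. At the remaining times, in both parts, take $T_n=0$.
\end{proof}

\begin{example}\label{geom}
For $V(k)=e^{-\lambda k}$ we have $\Lambda(n)\leq\lambda(1+\log n)$. Given $\delta>0$, take $0<\lambda<\delta/C$. Theorem~\ref{lower}(ii) gives a bounded stationary sequence with geometrically decreasing coefficients, and Lipschitz statistics for which $\frac1n(T_n-\E T_n)$ is not $O(n^{-\delta})$, even in probability. So the assumption of Theorem~\ref{fast} cannot be weakened to an arbitrary geometric decay.
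\end{example}

\begin{remark}
If the $Z_i$ are associated and $\norm{f}\leq1$, the functions $\sum z_i\pm f(z)$ are nondecreasing. This gives the classical bound $\Var f(Z)\leq\Var(\sum Z_i)$; see Newman~\cite{New80}. Hence, for $\delta<1/2$, the sequence of Example~\ref{geom} is not a coordinatewise Lipschitz image of any stationary associated sequence with summable covariances.
\end{remark}

We can now state the characterization announced in the Introduction.

\begin{theorem}\label{main}
For a positive nonincreasing sequence $V$, the following are equivalent.
\begin{itemize}
\item[(i)] $\sum_k k^{-2}\log^+(1/V(k))=\infty$.
\item[(ii)] $\frac1n\E\Abs{T_n-\E T_n}\to0$, uniformly over the sequences in $\CV$ and their Lipschitz statistics.
\item[(iii)] $\frac1n(T_n-\E T_n)\to0$ in probability, for every sequence in $\CV$ and all its Lipschitz statistics.
\item[(iv)] There are positive $\varepsilon_n\to0$ such that $(T_n-\E T_n)/(n\varepsilon_n)$ is bounded in probability, for every stationary sequence in $\CV$ and all its Lipschitz statistics.
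\end{itemize}
\end{theorem}
\begin{proof}
Theorem~\ref{weak} shows that (i) implies (ii). By Markov's inequality, (ii) implies both (iii) and (iv). If (i) fails, then $\Lambda$ is bounded, and the two parts of Theorem~\ref{lower} contradict (iii) and (iv), respectively.
\end{proof}

\end{document}
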